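# SCHEDULES FOR THE ALTERNATING GREEDY ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous greedy expansions of $N\ge2$ elements of a real Hilbert space in which the elements take turns. At each step one of them selects the member of a dictionary $\mathcal D$ that is best for its own residual, and all $N$ residuals are updated with it. Leviatan and Temlyakov considered the cyclic order of turns. We ask what other orders can achieve, including orders chosen with full knowledge of the data. We construct dictionaries, and elements of $A_1(\mathcal D)$, for which all greedy choices are unique and the errors are known up to constant factors for *all orders at once*. For $0<\xi_i<1/2$, squared errors $O(m^{-\xi_i})$, $i=1,\dots,N$, can be guaranteed on $A_1(\mathcal D)$ if $\sum_i\xi_i^2/(1-2\xi_i)^2\le1$, and cannot be guaranteed if $\sum_i\xi_i^2/(1+\xi_i)>1$. In particular, the worst-case exponent of the cyclic order is asymptotically optimal as $N\to\infty$. We also characterize the orders for which the expansions always converge.

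## 1. Introduction

This paper deals with greedy approximation of several elements by one common sequence from a redundant system. A simple way to produce such a sequence is to let the elements choose its terms in turn. We investigate how the outcome depends on the order of the turns.

We first fix the notation. Let $H$ be a real Hilbert space. A dictionary $\mathcal D$ is a set of unit vectors, called atoms, whose span is dense in $H$. We write $\|f\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle f,g\rangle|$ and denote by $A_1(\mathcal D)$ the closed convex hull of $\pm\mathcal D$. Given $t_m\in[0,1]$, the Weak Greedy Algorithm (WGA) of [10] starts from $f_0:=f$, picks an atom with $|\langle f_{m-1},\varphi_m\rangle|\ge t_m\|f_{m-1}\|_{\mathcal D}$, and sets $f_m:=f_{m-1}-\langle f_{m-1},\varphi_m\rangle\varphi_m$. The case $t_m\equiv1$ is the Pure Greedy Algorithm (PGA).

Throughout, $N\ge2$. A *schedule* is any map $\sigma:\mathbb N\to\{1,\dots,N\}$.

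**Alternating Weak Greedy Algorithm (AWGA$(\sigma,t)$).** *Let $0<t\le1$ and $f^i_0:=f^i\in H$, $i=1,\dots,N$. For $m=1,2,\dots$ do the following.*

1. *Choose $\varphi_m\in\mathcal D$ with*
$$|\langle f^{\sigma(m)}_{m-1},\varphi_m\rangle|\ge t\,\|f^{\sigma(m)}_{m-1}\|_{\mathcal D}.$$
2. *Set*
$$f^i_m:=f^i_{m-1}-\langle f^i_{m-1},\varphi_m\rangle\varphi_m,\qquad i=1,\dots,N.$$

For $t=1$ we write AGA$(\sigma)$ and assume, as usual, that the maximizers exist. Leviatan and Temlyakov introduced this algorithm for the cyclic schedule $1,\dots,N,1,\dots,N,\dots$ and obtained the following estimate [3, Theorem 3.5].

**Theorem 1.1.** *Let $f^1,\dots,f^N\in A_1(\mathcal D)$ and let $\sigma$ be cyclic. Then for every $\xi<1/(2\sqrt N+1)$ the AGA$(\sigma)$ satisfies $\max_i\|f^i_m\|^2\le C(N,\xi)m^{-\xi}$.*

The proof regards each component as a WGA with $t_m=0$ at the turns of the other elements. It is also shown in [3] that for such a WGA the order $N^{-1/2}$ of the exponent cannot be improved. In that example the intermediate atoms are not the greedy choices of other elements, and the dictionary is built against a single order of steps. So one may hope to do better by scheduling. One could give the turn to the largest residual, or draw it at random. One could give it to the residual with the largest norm $\|\cdot\|_{\mathcal D}$, which is the pure Vector Greedy Algorithm of Lutoborski and Temlyakov [7]. One could even try all schedules in advance and keep the best. How much can be gained in this way, and what does favoring one element cost the others? We have not found these questions in the literature.

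By a *problem* we mean a space $H$, a dictionary $\mathcal D$, and elements $f^1,\dots,f^N\in A_1(\mathcal D)$. A problem is *determinate* if, for every schedule, the maximizer at each step of the AGA exists and is unique. On a determinate problem any rule for assigning turns merely selects a schedule. Hence a lower estimate valid for all schedules applies to all rules. Our main result is the following.

**Theorem 1.2.** *Let $\xi_1,\dots,\xi_N>0$.*

(i) *Assume that all $\xi_i<1/2$ and $\sum_i\xi_i^2/(1-2\xi_i)^2\le1$. Then there is a schedule $\sigma$ such that for every problem the AGA$(\sigma)$ satisfies*
$$\|f^i_m\|^2\le6m^{-\xi_i},\qquad i=1,\dots,N,\quad m\ge1.$$

(ii) *Assume that $\sum_i\xi_i^2/(1+\xi_i)>1$. Then there are a determinate problem and $c_0,\eta>0$ such that for every schedule $\sigma$ the AGA$(\sigma)$ satisfies*
$$\max_i\,m^{\xi_i}\|f^i_m\|^2\ge c_0m^{\eta},\qquad m\ge1.$$

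Thus, when the exponents are small, the boundary of the attainable region is $\sum_i\xi_i^2=1+O(\max_i\xi_i)$, whether or not the schedule may depend on the problem. For equal exponents we obtain

**Corollary 1.1.** *With the cyclic schedule, the AGA satisfies for every problem*
$$\max_i\|f^i_m\|^2\le6m^{-1/(\sqrt N+2)}.$$
*There are a determinate problem and $c_0=c_0(N)>0$ such that, for all schedules and all $m\ge1$,*
$$\max_i\|f^i_m\|^2\ge c_0m^{-1/(\sqrt N-1/2)}.$$

For large $N$ this nearly doubles the exponent of Theorem 1.1, and no scheduling rule can increase it further by more than a factor $1+O(N^{-1/2})$.

The loss comes from requiring each atom to be the best one for some single element. Indeed, the algorithm SWGA2 of [3] selects atoms by the size of $\sum_i\langle f^i_{m-1},g\rangle^2$. It is a WGA in $H^N$ for the dictionary $\{(\beta_1g,\dots,\beta_Ng):g\in\mathcal D,\ \sum\beta_i^2=1\}$. By [10], with constant weakness $t$ it gives $\sum_i\|f^i_m\|^2\le N^2(1+mt^2)^{-t/(2+t)}$, with an exponent free of $N$.

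We next consider an arbitrary prescribed schedule. Denote
$$p_{ij}(\sigma):=2^{-j}\,\#\{k:\ 2^j\le k<2^{j+1},\ \sigma(k)=i\},\qquad j\ge0.$$

**Theorem 1.3.** *There are absolute constants $c,C>0$ with the following properties.*

(i) *For every problem, the AWGA$(\sigma,t)$ satisfies*
$$\|f^i_{2^J}\|^2\le C\exp\Big(-ct\sum_{j<J}p_{ij}(\sigma)^{1/2}\Big),\qquad J\ge1.$$

(ii) *For any numbers $\bar p_{ij}\in[0,1]$ there are a determinate problem and $c_0>0$ such that the AGA$(\sigma)$ satisfies*
$$\|f^i_{2^J}\|^2\ge c_0\exp\Big(-C\sum_{j<J}\bar p_{ij}^{\,1/2}\Big),\qquad J\ge1,$$
*whenever $\sigma$ and $i$ are such that $p_{ij}(\sigma)\le\bar p_{ij}$ for all $j$.*

**Corollary 1.2.** *Fix $\sigma$, $i$ and $t\in(0,1]$. The AWGA$(\sigma,t)$ gives $f^i_m\to0$ for all $H$, $\mathcal D$, $f^1,\dots,f^N\in H$ and all realizations if and only if*
$$\sum_{j=0}^\infty p_{ij}(\sigma)^{1/2}=\infty.\tag{1.1}$$
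*If (1.1) fails, there is a determinate problem for which the expansion of $f^i$ produced by the AGA$(\sigma)$ diverges in norm.*

For example, let $N=2$ and let the $k$th turn of $f^1$ come at a time asymptotic to $k(\ln k)^\beta$, $\beta>0$. Then convergence is guaranteed exactly when $\beta\le2$.

The closest earlier results concern a single element. Livshits and Temlyakov [5] proved that the WGA converges for all $H$, $\mathcal D$ and $f$ if
$$\sum_{j=0}^\infty\Big(2^{-j}\sum_{2^j\le k<2^{j+1}}t_k^2\Big)^{1/2}=\infty.\tag{1.2}$$
Novikov [8] recently deduced from Temlyakov's criterion [11] that (1.2) is also necessary. So the sufficiency of (1.1) is known. The new point in Corollary 1.2 is that the exact and unique greedy choices of a single partner can destroy convergence whenever arbitrary interruptions can. For rate estimates with monotone weakness sequences, see [9], [10].

For the PGA, the lower estimates of [6] and [4] led to the sharp exponent found by Klusowski and Siegel [2]. From those papers we take the idea of building the dictionary along the run, each atom being a new basis vector plus a small correction. The idea of turning a residual by many small steps goes back to the Equalizer of [5], which is also used in [3]. These constructions follow one run for one element. We have to control $N$ residuals on the whole tree of possible runs, and the atoms of each branch must not disturb the other branches.

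Our lower estimates concern exact greedy choices. They apply to $t<1$ in the usual sense of the worst realization, but they make no claim about the best weak realization. We prove the upper estimates in Section 2, give the construction in Section 3, and derive the lower estimates in Section 4.

## 2. Rate of convergence for a given schedule

Fix $i$ and call $k$ a *turn* if $\sigma(k)=i$. Following [1], denote
$$a_m:=\|f^i_m\|^2,\qquad y_m:=|\langle f^i_{m-1},\varphi_m\rangle|,\qquad b_m:=1+\sum_{k\le m}y_k.$$
Then $a_0\le1$ and $f^i_m/b_m\in A_1(\mathcal D)$, whence $a_m\le b_m\|f^i_m\|_{\mathcal D}$. Therefore
$$a_k=a_{k-1}-y_k^2\ \text{ for all }k,\qquad y_k\ge t\,a_{k-1}/b_{k-1}\ \text{ at turns.}\tag{2.1}$$
We may assume that the residuals to be estimated are nonzero.

**Lemma 2.1.** *Let $t=1$ and $0<p\le1$. Assume that for every $m$ there are at least $pm-1$ turns among the first $m$ steps. Then*
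$$a_m\le e\,(pm)^{-\xi},\qquad \xi:=\frac{\sqrt p}{1+2\sqrt p}.$$

*Proof.* Put $w_k:=a_{k-1}/b_{k-1}^2$, $z_k:=y_kb_{k-1}/a_{k-1}$ and $\alpha:=2\sqrt p/(1+\sqrt p)$. Let $\chi_k=1$ at turns and $\chi_k=0$ otherwise. Since $z_k\ge1$ at turns,
$$\ln\frac{a_kb_k^\alpha}{a_{k-1}b_{k-1}^\alpha}\le-w_k\Big(\big(z_k-\tfrac\alpha2\big)^2-\tfrac{\alpha^2}4\Big)\le-\frac{w_k(\chi_k-p)}{(1+\sqrt p)^2}.$$
The sequence $w_k$ is nonincreasing and $w_1\le1$. Summation by parts gives $\sum_{k\le m}w_k(\chi_k-p)\ge-1$, so $a_mb_m^\alpha\le e$.

At a turn we have $w_{k+1}\le w_k(1-w_k)$, and hence $w_{k+1}^{-1}\ge w_k^{-1}+1$. Thus $w_{m+1}\le(pm)^{-1}$, and
$$a_m^{2+\alpha}=(a_mb_m^\alpha)^2w_{m+1}^\alpha\le e^2(pm)^{-\alpha}.$$
It remains to note that $\alpha/(2+\alpha)=\xi$. $\square$

*Proof of Theorem 1.2(i).* Let $p_i:=\xi_i^2/(1-2\xi_i)^2$. List the pairs $(i,k)$, $k\ge1$, in increasing order of $k/p_i$, breaking ties by $i$. Let $\sigma(m)$ be the first entry of the $m$th pair. The position of $(i,k)$ in the list is at most $\sum_lp_lk/p_i\le k/p_i$. Hence $i$ has at least $\lfloor p_im\rfloor$ turns among the first $m$ steps. We apply Lemma 2.1 and use $e\,p_i^{-\xi_i}\le e\,\xi_i^{-2\xi_i}\le e^{1+2/e}<6$. $\square$

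For equal $\xi_i$ this schedule is the cyclic one.

*Proof of Theorem 1.3(i).* Let $I_j:=[2^j,2^{j+1})$. Put $x_0:=1$ and $x_j:=a_{2^j-1}$ for $j\ge1$, and denote
$$\gamma_j:=\big(\ln(x_j/x_{j+1})\big)^{1/2},\qquad \mathcal L:=\sum_{j<J}\gamma_j^2=\ln(1/x_J).$$
By (2.1) and the Cauchy–Schwarz inequality,
$$\sum_{k\in I_j}y_k^2/a_{k-1}\le\gamma_j^2,\qquad\sum_{k\in I_j}y_k\le2^{j/2}\gamma_jx_j^{1/2}.\tag{2.2}$$

Call $j<J$ *bad* if $x_l>2^{(j+1-l)/2}x_{j+1}$ for some $l\le j$. In that case $\gamma_l^2+\dots+\gamma_j^2\ge(j+1-l)/3$. Take the largest bad $j$ with its interval $[l,j]$, then the largest bad index below $l$, and so on. These disjoint intervals cover the bad indices, so there are at most $3\mathcal L$ bad indices.

If $j$ is not bad and $k\in I_j$, then (2.2) yields
$$b_{k-1}a_{k-1}^{-1/2}\le2^{j/2}u_j,\qquad u_j:=2^{1/4}\Big(2^{-j/4}+\sum_{l\le j}2^{(l-j)/4}\gamma_l\Big).$$
Applying (2.1) at the $2^jp_{ij}$ turns in $I_j$, we get $t\,p_{ij}^{1/2}\le\gamma_ju_j$ from (2.2). By Young's convolution inequality, $\sum_{j<J}u_j^2\le C(1+\mathcal L)$. Since $p_{ij}\le1$ for the bad indices, we conclude that $t\sum_{j<J}p_{ij}^{1/2}\le C(1+\mathcal L)$. As $a_{2^J}\le e^{-\mathcal L}$, the estimate follows. $\square$

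## 3. One dictionary for all schedules

The following theorem prescribes, for all schedules at once, the size of the coefficients relative to the norms of the residuals. For the $i$th element this ratio will be close to $r_i$ at its own turns and to $q_i$ at the other steps.

**Theorem 3.1.** *Let $0<\varepsilon<1$, let $r_i,q_i$, $i=1,\dots,N$, be positive $C^2$ functions on $[1,\infty)$, and put $\theta_i:=-\ln r_i$. Assume that for some $C_0$ and all large $x$*
$$x^{-1/2}(\ln x)^{-C_0}\le q_i\le(1-\varepsilon)r_i\le x^{-1/2}(\ln x)^{C_0},\tag{3.1}$$
$$|q_i'|\le C_0q_i/x,\qquad0\le\theta_i'\le C_0/x,\qquad|\theta_i''|\le C_0/x^2,\tag{3.2}$$
$$\theta_i'\le(1-\varepsilon)\,q_i\,(r_i-q_i/2).\tag{3.3}$$
*Then there are a determinate problem, in which each $f^i$ is the average of two atoms, and a constant $C$ such that for all $\sigma$, $i$ and $m$ the AGA$(\sigma)$ satisfies*
$$\Big|\ln\|f^i_m\|^{-2}-\sum_{k\le m,\ \sigma(k)=i}r_i(k)^2-\sum_{k\le m,\ \sigma(k)\ne i}q_i(k)^2\Big|\le C.\tag{3.4}$$
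*Moreover, $f^i_m\to0$ weakly for all $\sigma$ and $i$.*

The plan is as follows. There will be one atom for each finite sequence of turns. Each normalized residual will stay close to a curve that does not depend on the schedule. Its deviation from the curve does depend on the schedule, but is forgotten after about $\sqrt m$ steps. Small additional terms will break the near ties between neighboring atoms.

**The tree.** Fix a large integer $n_0$. The *vertices* are the finite words in the letters $1,\dots,N$, and $o$ is the empty word. The *level* $n(v)$ of $v$ is $n_0$ plus the length of $v$. For $v\ne o$, its last letter $j(v)$ is its *owner*, and deleting this letter gives the parent $v^-$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. The longest common prefix of $u$ and $v$ is $u\wedge v$.

Let $m_0:=n_0$, $L_k:=\lceil m_k^{1/100}\rceil$ and $m_{k+1}:=m_k+L_k$. A vertex $v$ lies in the $k$th *epoch* if $m_k<n(v)\le m_{k+1}$, and it is *closing* if $n(v)=m_{k+1}$. For $v$ in this epoch, $\bar v$ denotes its prefix of level $m_k$, and
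$$L:=L_k,\qquad\lambda:=\Big(2L_k\sum_ir_i(m_k)^2\Big)^{-1},\qquad\omega(n(v)):=(n(v)-m_k)\,m_k^{-2/5}.$$
A *segment* is a set of consecutive vertices of one branch that lie in one epoch.

Unless stated otherwise, $n$ is the level of the vertex under consideration, so that $L\asymp n^{0.01}$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $\|X\|\le(\ln n)^CY$ with $C$ depending only on $N,\varepsilon,C_0$. The symbol $o(1)$ denotes a quantity that is uniformly small when $n_0$ is large. All assertions are made for sufficiently large $n_0$. In particular, $n/L\lesssim\lambda\lesssim n/L$.

We identify an operator $F$ on $\mathbb R^N$ with its columns $F^1,\dots,F^N$. Thus $\varphi c^T$ has the columns $c^i\varphi$.

Assign a sign vector $s_v\in\{\pm1\}^N$ to each $v\neq o$ as follows. At closing vertices all signs are $+1$. Along every branch, the nonclosing vertices with owner $j$ run through the $2^{N-1}$ sign vectors with $s^j=1$ in a fixed cyclic order. Put
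$$a_v^j:=r_j(n)(1+\omega(n))\ \text{ for }j=j(v),\qquad a_v^i:=s_v^iq_i(n)\ \text{ for }i\ne j(v).\tag{3.5}$$

We use two elementary facts.

**(A)** Suppose that on a segment $I$ some numbers or vectors satisfy $z_v=z(j(v))+\tilde O(Z/L)$, where $z(1),\dots,z(N)\lesssim Z$. Then
$$\sum_{v\in I}s_v^is_v^lz_v\lesssim Z,\qquad i\ne l.$$
Indeed, complete cycles of signs cancel, so the sum of $s^i_vs^l_v$ over the vertices of $I$ with a given owner is at most $2^N$ in absolute value. By (3.2), on a segment $|a_v^i|$ is determined by $i$ and the owner up to a factor $1+O(1/L)$.

**(B)** If $b_0=0$ and $b_{k+1}\le(1-(\ln m_k)^{-C})b_k+(\ln m_k)^C/m_k$, then $b_k\le2(\ln m_k)^{2C}/m_k$. This follows by induction, since $m_k/m_{k+1}\ge1-L_k/m_k$.

Our first lemma adjusts the coefficients so that the normalized residuals will stay almost orthogonal. Their Gram matrices will be the $A_v$.

**Lemma 3.1.** *There are $c_v\in\mathbb R^N$ with*
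$$c_v^{j(v)}=a_v^{j(v)},\qquad c_v^i=a_v^i\big(1+\tilde O(1/L)\big),\quad i=1,\dots,N,$$
*such that the matrices defined by*
$$A_o:=I,\qquad A_v:=K_v(A_{v^-}-c_vc_v^T)K_v,\qquad K_v:=\operatorname{diag}\big((1-(c^i_v)^2)^{-1/2}\big)$$
*satisfy $A_v=I+\tilde O(1/n)$.*

*Proof.* The matrix $B_v:=A_v-I$ is symmetric with zero diagonal. Let $\chi_v^i=1$ for $i\ne j(v)$ and $\chi_v^{j(v)}=0$, and define
$$c_v^i:=a_v^i+\lambda\chi_v^i(Ba_v)^i,\qquad B:=B_{\bar v}.$$
Let $b_k$ be the largest absolute value of an entry of $B$, and assume inductively that $b_k\le L^{1/2}/m_k$. Then $\lambda b_k\lesssim L^{-1/2}$, and for $i\neq l$
$$c_v^ic_v^l=a_v^ia_v^l+\lambda\big(\chi_v^i(Ba_v)^ia_v^l+\chi_v^l(Ba_v)^la_v^i\big)+\tilde O(1/(nL)).$$
We sum over the segment $\bar v\prec y\preceq v$ and apply (A) to every product of two different coordinates of $a_y$. The factors $K_y=I+\tilde O(1/n)$ contribute only $\tilde O(L^2/n^2)$. We get
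$$B_v^{il}=(1-\alpha)B^{il}+\tilde O(1/n),\qquad\alpha:=\lambda\sum_y\big(\chi_y^i(a_y^l)^2+\chi_y^l(a_y^i)^2\big)\in[0,1].$$
If $v$ is closing, then $\alpha\gtrsim1$, because $\chi_y^i+\chi_y^l\ge1$. Hence (B) gives $b_{k+1}\lesssim1/n$, which maintains the inductive assumption. The bound $b_k\lesssim1/n$ gives both assertions. $\square$

**The part that follows a fixed curve.** The function $e^{-|x|}(1-|x|/T)_+$ is positive definite, being a product of two such functions. Take $T$ large, convolve twice with a smooth even probability density of small support, and divide by the value at $0$. We obtain a smooth positive definite function $R$ with
$$R(0)=1,\qquad|R(x)|,\ |R'(x)|\le(1+\varepsilon/8)e^{-|x|},\qquad R(x)=0\ \text{ for }|x|\ge T+1.$$
Hence there is a curve $\gamma$ on the unit sphere of a real Hilbert space, with bounded first and second derivatives, such that $\langle\gamma(x),\gamma(y)\rangle=R(x-y)$. Let $H_1$ be the orthogonal sum of $N$ copies of this space, and let $\gamma_i$ be the curve in the $i$th copy. Define $\Gamma_n:\mathbb R^N\to H_1$ by
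$$\Gamma_n^i:=(1-n^{-1/2})^{1/2}\,\gamma_i(\theta_i(n)).$$

**Lemma 3.2.** *There are $\psi_v\in H_1$ such that the operators $S_o:=\Gamma_{n_0}$, $S_v:=(S_{v^-}-\psi_vc_v^T)K_v$ satisfy*
$$S_v=\Gamma_n+\tilde O(1/n),\qquad\psi_v\lesssim n^{-1/2},\qquad S_{v^-}^*\psi_v=\tfrac12c_v+\tilde O(n^{-1/2}/L).\tag{3.6}$$
*Moreover, for all $v\ne o$, all $w$ and all $i$,*
$$|\langle S_w^i,\psi_v\rangle|\le(1-\varepsilon/4)\,r_i(n(w)).\tag{3.7}$$

*Proof.* Put $\Delta_v:=S_v-\Gamma_n$ and define
$$\delta_v^i:=\Gamma^i_{n-1}-(1-(c_v^i)^2)^{1/2}\Gamma_n^i,\qquad\psi_v:=\sum_i\delta_v^i/c_v^i+\lambda\Delta_{\bar v}c_v.$$
By Taylor's formula and (3.2), with $\gamma_i$ and $\gamma_i'$ evaluated at $\theta_i(n)$,
$$\delta_v^i=\tfrac12(c_v^i)^2\gamma_i-\theta_i'(n)\gamma_i'+\tilde O(n^{-3/2}).$$
The recursion for $S_v$ becomes
$$(1-(c_v^l)^2)^{1/2}\Delta_v^l=\Delta_{v^-}^l-\sum_{i\ne l}\frac{c_v^l}{c_v^i}\,\delta_v^i-\lambda\sum_ic_v^ic_v^l\,\Delta_{\bar v}^i.$$

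Let $b_k:=\max_l\|\Delta^l_{\bar v}\|$, and sum over $\bar v\prec y\preceq v$. Fact (A), with $Z=1/n$, applies both to $|c_y^l/c_y^i|\delta_y^i$ and to $|c_y^ic_y^l|$. Along the segment $\Delta_y\lesssim b_k+L/n$, so the factors on the left contribute $\tilde O((b_k+L/n)L/n)$. Consequently
$$\Delta_v^l=(1-\alpha)\Delta_{\bar v}^l+\tilde O(1/n+b_k/L),\qquad\alpha:=\lambda\sum_y(c_y^l)^2\in[0,1].$$
For closing $v$ we have $\alpha\gtrsim1$, which absorbs the term $b_k/L$. By (B), $b_k\lesssim1/n$, and then $\Delta_v\lesssim1/n$ for all $v$. Therefore
$$\psi_v=\sum_i\Big(\frac{c_v^i}2\gamma_i-\frac{\theta_i'(n)}{c_v^i}\gamma_i'\Big)+\tilde O(n^{-1/2}/L).\tag{3.8}$$
Since $\gamma_i\perp\gamma_i'$, this proves (3.6).

To prove (3.7), we first observe that
$$\tfrac12|c_v^i|+\theta_i'(n)/|c_v^i|\le(1-\varepsilon/2+o(1))\,r_i(n).$$
For $i\ne j(v)$ this follows from (3.3). For $i=j(v)$ it follows from (3.3) and $q_i(r_i-q_i/2)\le r_i^2/2$.

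Let $m:=n(w)$. We have $|\langle\Delta_w^i,\psi_v\rangle|\le\|\Delta^i_w\|=o(r_i(m))$. The vector $\psi_v$ is a combination of columns of $\Gamma_{n_0},\dots,\Gamma_n$, so it is orthogonal to $\Gamma_m^i$ if $\theta_i(m)\ge\theta_i(n)+T+1$. Otherwise $r_i(n)\le e^{T+1}r_i(m)$, and the error term in (3.8) is $o(r_i(m))$. In this case
$$|\langle\Gamma_m^i,\psi_v\rangle|\le(1+\varepsilon/8)(1-\varepsilon/2)\,r_i(n)e^{-|\theta_i(m)-\theta_i(n)|}+o(r_i(m)).$$
Since $r_i(n)e^{-|\theta_i(m)-\theta_i(n)|}\le r_i(m)$, we obtain (3.7). $\square$

**The atoms.** Let $H_2\perp H_1$ have an orthonormal basis consisting of $e^1,\dots,e^N$ and vectors $e_v$, $v\ne o$. For a closing vertex $v$, let $U(v)$ be the set of vertices $z$ of the same epoch with $z^-\prec v$ and $z\not\preceq v$. These are the alternatives that were passed over during the epoch, and there are at most $NL$ of them. For other $v$, let $U(v)$ be empty. Define
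$$\kappa_v:=-n^{-1/4}s_{v^-}^{j(v)}e_{v^-}+n^{-3/10}\sum_{z\in U(v)}e_z,\qquad\nu_v:=\mu_ve_v+\kappa_v.$$
The first term of $\kappa_v$ is omitted if $v^-=o$, and $\mu_v\in(0,1]$ is chosen below. We have $\|\kappa_v\|\le2n^{-1/4}$, and the absolute values of the coordinates of $\nu_v$ sum to at most $2$.

The vector $e_z$ occurs in $\nu_y$ only if $y=z$, or $y^-=z$, or $z\in U(y)$. In each case
$$z^-\prec y,\qquad n(z)\le n(y)\le n(z)+L,\tag{3.9}$$
where $L$ is the length of the epoch of $z$. Along any one branch, $e_z$ occurs at most twice.

Let $E_o^i:=n_0^{-1/4}e^i$. For $v\neq o$ and $p:=v^-$, define recursively
$$h_v:=c_v-S_p^*\psi_v,\qquad G_p:=E_p^*E_p,\qquad\zeta_v:=G_p^{-1}(h_v-E_p^*\kappa_v),$$
$$g_v:=\nu_v+E_p\zeta_v,\qquad E_v:=(E_p-g_vc_v^T)K_v.$$
Put $\varphi_v:=\psi_v+g_v$ and $F_v:=S_v+E_v$, and choose $\mu_v$ so that $\|\varphi_v\|=1$.

We check by induction that this is possible and that $F_v^*F_v=A_v$. The latter is clear for $v=o$. If it holds for $p$, then Lemmas 3.1 and 3.2 give
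$$G_p=A_p-S_p^*S_p=n^{-1/2}\big(I+\tilde O(n^{-1/2})\big).\tag{3.10}$$
The range of $E_p$ lies in the span of $e^1,\dots,e^N$ and the $\nu_y$, $y\preceq p$. It is therefore orthogonal to $e_v$ and to all $e_z$ with $z\in U(v)$. For $p\ne o$ we also have $E_p^*e_p=-\mu_pK_pc_p$. Hence
$$E_p^*\nu_v=E_p^*\kappa_v=n^{-1/4}s_p^{j(v)}\mu_pK_pc_p,\tag{3.11}$$
where the right side is read as $0$ if $p=o$.

By (3.6), (3.10) and (3.11), $\zeta_v=\frac12n^{1/2}c_v+\tilde O(1/L)$. The vector $\psi_v+\kappa_v+E_p\zeta_v$ is thus $\tilde O(n^{-1/4})$, and it is orthogonal to $e_v$. So $\mu_v$ exists and equals $1+\tilde O(n^{-1/2})$. The choice of $\zeta_v$ gives
$$F_p^*\varphi_v=c_v,\qquad F_v=(F_p-\varphi_vc_v^T)K_v.\tag{3.12}$$
It follows that $F_v^*F_v=A_v$, which completes the induction.

By (3.12), the columns of $F_v$ are the normalized residuals obtained from the columns of $F_p$ with the atom $\varphi_v$. It remains to show that this atom is the greedy choice of its owner.

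Let $T_v:=(I-\zeta_vc_v^T)K_v$. For $u\preceq w$, let $P_{u,w}$ be the product of the $T_y$, $u\prec y\preceq w$, with levels increasing from left to right. Since $E_v=E_{v^-}T_v-\nu_vc_v^TK_v$, we have
$$E_w=E_uP_{u,w}-\sum_{u\prec y\preceq w}\nu_yc_y^TK_yP_{y,w}.\tag{3.13}$$
We also denote
$$D_v:=\tfrac12n^{1/2}\operatorname{diag}\big((c_v^i)^2\big),\qquad\Lambda_{u,w}:=\exp\Big(-\sum_{u\prec y\preceq w}D_y\Big),$$
$$\pi(u,w):=\exp\Big(-\sum_{n(u)<k\le n(w)}k^{-1/2}(\ln k)^{-C_1}\Big).$$
Here $C_1$ is fixed so large that the diagonal entries of every $D_v$ are at least $2n^{-1/2}(\ln n)^{-C_1}$.

**Lemma 3.3.** *In the following statements, $n=n(u)$ and $L\asymp n^{0.01}$.*

(a) *If $u\preceq w$, then $\|P_{u,w}\|\le2\pi(u,w)$. If in addition $d:=n(w)-n\le n$, then*
$$P_{u,w}=\Lambda_{u,w}+\tilde O\big(n^{-1/2}(1+d/L)\big).$$

(b) *Let $p=v^-$ and $u=w\wedge p$. If $y\preceq w$ and some basis vector occurs in both $\nu_y$ and $\nu_v$, then $n(y)$ and $n(v)$ are $n+O(L)$. Moreover, $\sum_{o\prec y\preceq w}|\langle\nu_y,\nu_v\rangle|\le4$.*

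(c) *In the setting of* (b), *with $\pi:=\pi(u,w)\pi(u,p)$,*
$$E_w^*\nu_v\lesssim n^{-1/2}\pi,\qquad E_w^*E_p=P_{u,w}^TG_uP_{u,p}+\tilde O(L\pi/n).$$

*Proof.* (a) At any level $n$ we have $T_v=I-\frac12n^{1/2}c_vc_v^T+\tilde O(n^{-1/2}/L)$. In the product over a segment, the terms of second and higher order total $\tilde O(L^2/n)$. By (A), the off-diagonal terms of first order total $\tilde O(n^{-1/2})$. Thus this product equals $\exp(-\sum D_y)+\tilde O(n^{-1/2})$.

For a complete epoch, its norm is therefore at most the corresponding factor of $\pi(u,w)$. There are at most two incomplete epochs, and for these both the norm and the factor are $1+o(1)$. This proves the first claim. The second follows by telescoping over $O(1+d/L)$ segments.

(b) Let $e_z$ occur in both vectors. By (3.9), $z^-\preceq u$, so $n(z)\le n+1\le n(v)\le n(z)+O(L)$. Together with (3.9) for $y$, this gives the claim on the levels. The bound $4$ holds because each $e_z$ occurs at most twice along the branch, with coefficients of modulus at most $1$.

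(c) Taking the root as the starting vertex in (3.13), we get
$$E_w^*\nu_v=-\sum_{o\prec y\preceq w}\langle\nu_y,\nu_v\rangle P_{y,w}^TK_yc_y.\tag{3.14}$$
A shift of levels by $O(L)$ changes $\pi(\cdot,\cdot)$ by a factor $1+o(1)$. So (a) and (b) give the first estimate.

Next, expand $E_p$ by (3.13), starting from $u$. Every $y$ with $u\prec y\preceq p$ satisfies $w\wedge y^-=u$. By (b) and (3.14), $E_w^*\nu_y$ vanishes except for the first $O(L)$ such vertices, and for these it is $\tilde O(n^{-1/2}\pi(u,w))$. Hence
$$E_w^*E_p=E_w^*E_uP_{u,p}+\tilde O(L\pi/n).$$
The same argument for the pair $(u,w)$ in place of $(w,p)$ gives $E_u^*E_w=G_uP_{u,w}+\tilde O(L\pi(u,w)/n)$. We transpose this and substitute. $\square$

**Lemma 3.4.** *Let $w$ be a vertex and let $wi$ be its child with owner $i$. Then*
$$|\langle F_w^i,\varphi_v\rangle|<c_{wi}^i=\langle F_w^i,\varphi_{wi}\rangle\qquad\text{for all }v\ne o,\ wi.$$

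*Proof.* Note that $c^i_{wi}=(1+o(1))r_i(n(w))$. Let $p:=v^-$ and $u:=w\wedge p$, and let $d$ be the distance between $w$ and $p$ in the tree. If $d=0$, then $i\ne j(v)$, and the claim follows from (3.12) and (3.1). Assume $d\geq1$. We have
$$F_w^*\varphi_v=S_w^*\psi_v+E_w^*E_p\zeta_v+E_w^*\nu_v.$$

Let $M:=\max(n(w),n(p))$. If $d>M^{1/2}(\ln M)^{C_1+2}$, then $\pi\le\exp(-\ln^2M)$. By Lemma 3.3 the last two terms are then $o(r_i(n(w)))$, and (3.7) gives the claim.

From now on let $d\le M^{1/2}(\ln M)^{C_1+2}$. All the levels involved are then $n+\tilde O(n^{1/2})$, where $n=n(v)$. Denote
$$x:=dn^{-1/2},\qquad\Lambda:=\Lambda_{u,w}\Lambda_{u,p}=\operatorname{diag}(\Lambda_i),\qquad\mathcal E:=L/n+xn^{-1/2}/L.$$
We have $x\lesssim1$, and hence $x\lesssim1-\Lambda_i\lesssim x$ and $\mathcal E\lesssim n^{-1/2}/L$.

By (3.6), $S_w-S_p\lesssim d/n$. By (3.10) and Lemma 3.3, $E_w^*E_pG_p^{-1}=\Lambda+\tilde O(n^{1/2}\mathcal E)$. Thus
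$$S_w^*\psi_v=c_v-h_v+\tilde O(1/n),\qquad E_w^*E_p\zeta_v=\Lambda(h_v-E_p^*\kappa_v)+\tilde O(\mathcal E).$$
Also $(I-\Lambda)(h_v-c_v/2)\lesssim xn^{-1/2}/L$ by (3.6). Therefore
$$F_w^*\varphi_v=\tfrac12(I+\Lambda)c_v-\Lambda E_p^*\kappa_v+E_w^*\nu_v+\tilde O(\mathcal E).\tag{3.15}$$

If $p\prec w$, we compute $E_w^*\nu_v$ from (3.13) with $u=p$. By Lemma 3.3(b), only vertices $y$ within $O(L)$ levels of $p$ contribute. For these, both $P_{y,w}^TK_y$ and $P_{p,w}^T$ equal $\Lambda+\tilde O(n^{1/2}\mathcal E)$. The terms containing $E_p^*\kappa_v$ cancel, and (3.15) becomes
$$F_w^*\varphi_v=\tfrac12(I+\Lambda)c_v-\Lambda\sum_{p\prec y\preceq w}\langle\nu_y,\nu_v\rangle c_y+\tilde O(\mathcal E).\tag{3.16}$$

*Case 1: $v\preceq w$.* Here $\|\nu_v\|^2=1+\tilde O(n^{-1/2})$, and the other $O(L)$ nonzero inner products in (3.16) are $O(n^{-1/4})$. Hence $F_w^*\varphi_v=\frac12(I-\Lambda)c_v+\tilde O(n^{-1/2}/L)$. The $i$th coordinate has modulus at most $(\frac12+o(1))r_i(n)$, which proves the claim in this case.

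*Case 2: $p\prec w$ and $v\not\preceq w$.* In (3.16) we have
$$\langle\nu_y,\nu_v\rangle=\mu_v\langle\kappa_y,e_v\rangle+\mu_y\langle e_y,\kappa_v\rangle+\langle\kappa_y,\kappa_v\rangle.$$
The last terms contribute $\tilde O(L/n)$ in total. Since $y^-\ne v$, the first term is nonzero exactly when $v\in U(y)$, that is, when $y$ is a closing vertex of the epoch of $v$. Since $y\ne p$, the second term is nonzero only when $y\in U(v)$. This forces $y$ and $v$ to be closing vertices with the same parent. Both terms are nonnegative. Up to $\tilde O(L/n)$, the sum in (3.16) is therefore

- (2a) zero, if $w$ has not reached the closing level of the epoch of $v$;
- (2b) a vector $\alpha c_y$ with $\alpha\asymp n^{-3/10}$ and $y$ closing, otherwise.

In (2b) all coordinates of $c_y$ are positive.

*Case 3: $p\not\preceq w$.* Now $p\ne o$. By (3.11), $E_p^*\kappa_v\lesssim n^{-3/4}$, and the coordinate of this vector with index $j(v)$ is positive and $\gtrsim n^{-3/4}$. Along the branch to $w$, the vector $e_v$ does not occur, and $e_p$ can occur only through a set $U(y)$. Hence $\sum_{y\preceq w}|\langle\nu_y,\nu_v\rangle|\lesssim Ln^{-3/10}$, and (3.14) gives $E_w^*\nu_v\lesssim n^{-0.79}$.

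In Cases 2 and 3 we thus have $F_w^*\varphi_v=\frac12(I+\Lambda)c_v+\tilde O(n^{-1/2}/L)$. By (3.1), this proves the claim for $i\ne j(v)$. For $i=j(v)$ it shows that $\langle F_w^i,\varphi_v\rangle>0$, so only an upper bound is needed. We have found that
$$\langle F_w^i,\varphi_v\rangle=c_v^i-\tfrac12(1-\Lambda_i)c_v^i-\Lambda_iX+\tilde O(xn^{-1/2}/L+Y),$$
where $0\le X\le c_v^i/4$ and
$$\begin{array}{lll}
X=0,&Y=n^{-0.99}&\text{in Case (2a)},\\
X\gtrsim n^{-0.8},&Y=n^{-0.99}&\text{in Case (2b)},\\
X\gtrsim n^{-0.75},&Y=n^{-0.79}&\text{in Case 3}.
\end{array}$$
The quantity $\frac14(1-\Lambda_i)c_v^i\gtrsim xn^{-1/2}$ absorbs the first error term. Also $\frac14(1-\Lambda_i)c_v^i+\Lambda_iX\ge X$. Hence
$$\langle F_w^i,\varphi_v\rangle\le c_v^i-X+\tilde O(Y).$$
On the other hand, by (3.2) and (3.5),
$$c_{wi}^i-c_v^i=r_i(n)\big(\omega(n(w)+1)-\omega(n)\big)+\tilde O(1/n).$$
This difference is always $\tilde O(n^{-0.89})$, which settles Cases (2b) and 3. In Case (2a) the levels $n<n(w)+1$ belong to one epoch. The difference is then positive and $\gtrsim n^{-0.9}$, which exceeds the error $\tilde O(n^{-0.99})$. $\square$

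*Proof of Theorem 3.1.* For large $n(w)$, the ranges of $\Gamma_{n(w)}$ and $\Gamma_{n_0}$ are orthogonal. By (3.13), $E_w^*E_o=P_{o,w}^TG_o$. Hence (3.6) and Lemma 3.3(a) show that the ratios $|\langle F_w^i,F_o^l\rangle|/c^i_{wi}$ are bounded uniformly in $w,i,l$. Choose $\rho\in(0,1)$ so that all of them are less than $1/\rho$.

Let $z_1,\dots,z_N$ be orthonormal vectors orthogonal to $H_1\oplus H_2$, and put
$$\mathcal D:=\{\varphi_v:v\ne o\}\cup\{\rho F_o^l\pm(1-\rho^2)^{1/2}z_l:\ l=1,\dots,N\}.$$
Let $H:=\overline{\operatorname{span}}\,\mathcal D$ and $f^i:=\rho F_o^i$. Each $f^i$ is the average of two atoms.

By Lemma 3.4 and the choice of $\rho$, the atom $\varphi_{wi}$ is the unique maximizer of $|\langle F_w^i,g\rangle|$ over $g\in\mathcal D$. By (3.12) and induction, the problem is determinate, and for $w=\sigma(1)\dots\sigma(m)$ we have
$$f_m^i=\|f_m^i\|F_w^i,\qquad\|f_m^i\|^2=\rho^2\prod_{o\prec v\preceq w}\big(1-(c_v^i)^2\big).$$
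By Lemma 3.1, up to an error $\tilde O(n^{-1.01})$, the number $-\ln(1-(c_v^i)^2)$ equals $r_i(n)^2$ if $i=j(v)$ and $q_i(n)^2$ otherwise. These errors are summable. By (3.1) and (3.2), replacing the level $n_0+k$ by $k$ also causes summable errors. This proves (3.4).

Finally, $\|f_m^i\|_{\mathcal D}\le c^i_{wi}\to0$. Since the residuals are bounded and $\mathcal D$ has dense span, they tend weakly to zero. $\square$

## 4. Lower estimates and convergence

*Proof of Theorem 1.2(ii).* Let $\alpha_i:=\xi_i/(1+\xi_i)$ and $\beta_i:=\alpha_i(2-\alpha_i)$. Then
$$\sum_i(\beta_i\xi_i-\alpha_i^2)=\sum_i\frac{\xi_i^2}{1+\xi_i}>1.$$
So we can choose $\varepsilon,\eta>0$ such that all $\alpha_i\le1-\varepsilon$ and
$$(1-\varepsilon)^{-1}\Big(1+\sum_i\alpha_i^2\Big)\le\sum_i\beta_i(\xi_i-\eta).$$
Apply Theorem 3.1 with
$$r_i(x):=\big((1-\varepsilon)\beta_ix\big)^{-1/2},\qquad q_i:=\alpha_ir_i.$$
Conditions (3.1) and (3.2) are clear, and both sides of (3.3) equal $1/(2x)$. Every step is the turn of exactly one element. Hence (3.4) gives, for every schedule,
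$$\sum_i\beta_i\ln\|f_m^i\|^{-2}\le\frac{1+\sum_i\alpha_i^2}{1-\varepsilon}\sum_{k\le m}\frac1k+C\le\sum_i\beta_i(\xi_i-\eta)\ln m+C'.$$
Consequently, for each $m$ some $i$ satisfies $\ln\|f_m^i\|^{-2}\le(\xi_i-\eta)\ln m+C''$, where $C''$ does not depend on $\sigma$ or $m$. $\square$

*Proof of Corollary 1.1.* For $\xi_i=1/(\sqrt N+2)$, the sum in Theorem 1.2(i) equals $1$, and the schedule constructed in Section 2 is cyclic. For $\xi_i=1/(\sqrt N-1/2)$, the sum in Theorem 1.2(ii) equals $N/(N-1/4)>1$. $\square$

*Proof of Theorem 1.3(ii).* Put $w_{ij}:=\bar p_{ij}^{\,1/2}+(j+1)^{-2}\le2$ and
$$\alpha_i(x):=c_1\sum_{j=0}^\infty\frac{w_{ij}}{\cosh\big((\log_2x-j)/4\big)},$$
where the absolute constant $c_1>0$ is so small that $\alpha_i\le1/2$. With absolute constants $c,C$, we have
$$|x\alpha_i'|\le\alpha_i/2,\qquad|x^2\alpha_i''|\le C\alpha_i,\qquad\alpha_i\ge cw_{ij}\ \text{ on }[2^j,2^{j+1}],$$
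$$\sum_{k\le2^J}\frac{\alpha_i(k)}k\le C\Big(1+\sum_{j<J}\bar p_{ij}^{\,1/2}\Big).\tag{4.1}$$

Take $r_i:=(2/(x\alpha_i))^{1/2}$ and $q_i:=\alpha_ir_i$. Then
$$\frac1{4x}\le\theta_i'\le\frac3{4x},\qquad q_i(r_i-q_i/2)\ge\frac3{2x},$$
and (3.1)–(3.3) hold with $\varepsilon=1/2$.

Since $q_i^2=2\alpha_i/x$, the second sum in (3.4) is controlled by (4.1). In the first sum, the turns of $i$ in $[2^j,2^{j+1})$ contribute at most $C\bar p_{ij}/w_{ij}\le C\bar p_{ij}^{\,1/2}$, and the term $k=2^J$ is bounded. The estimate now follows from (3.4). $\square$

*Proof of Corollary 1.2.* The $i$th component of the AWGA$(\sigma,t)$ is a WGA with $t_k=t$ for $\sigma(k)=i$ and $t_k=0$ otherwise. So (1.1) implies (1.2), and convergence follows from [5].

If (1.1) fails, apply Theorem 1.3(ii) with $\bar p_{lj}=p_{lj}(\sigma)$ for all $l,j$. The norms $\|f_m^i\|$ stay bounded away from zero, while $f_m^i\to0$ weakly by Theorem 3.1. Hence the partial sums $f^i-f_m^i$ of the expansion have no limit in norm. The AGA$(\sigma)$ is a realization of the AWGA$(\sigma,t)$ for every $t$, which completes the proof. $\square$

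**Remark 4.1.** The schedule $\sigma\equiv2$ is allowed in Corollary 1.2, and then $\varphi_1,\varphi_2,\dots$ are the atoms selected by the PGA for $f^2$. Thus the products $(I-\varphi_m\varphi_m^*)\cdots(I-\varphi_1\varphi_1^*)$ of orthogonal projections along a run of the PGA need not converge in the strong operator topology.

## References

[1] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. **5** (1996), 173–187.

[2] J.M. Klusowski and J.W. Siegel, *Sharp convergence rates for matching pursuit*, IEEE Trans. Inform. Theory **71** (2025), no. 7; arXiv:2307.07679.

[3] D. Leviatan and V.N. Temlyakov, *Simultaneous approximation by greedy algorithms*, Adv. Comput. Math. **25** (2006), 73–90.

[4] E.D. Livshits, *Lower bounds for the rate of convergence of greedy algorithms*, Izv. Math. **73** (2009), 1197–1215.

[5] E.D. Livshits and V.N. Temlyakov, *On the convergence of a weak greedy algorithm*, Tr. Mat. Inst. Steklova **232** (2001), 236–247.

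[6] E.D. Livshits and V.N. Temlyakov, *Two lower estimates in greedy approximation*, Constr. Approx. **19** (2003), 509–523.

[7] A. Lutoborski and V.N. Temlyakov, *Vector greedy algorithms*, J. Complexity **19** (2003), 458–473.

[8] M. Novikov, *A closed-form convergence criterion for the weak greedy algorithm*, arXiv:2606.14467 (2026).

[9] A.S. Spivak and V.N. Temlyakov, *On weak greedy algorithms*, arXiv:2604.26064 (2026).

[10] V.N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. **12** (2000), 213–227.

[11] V.N. Temlyakov, *A criterion for convergence of weak greedy algorithms*, Adv. Comput. Math. **17** (2002), 269–280.
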